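# Nearly Stable Matching with Hard Proportionality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rules on the composition of a school's intake are often stated as proportions, and a stable matching that obeys them need not exist. The known general remedy keeps stability and violates the proportions slightly. We keep every constraint and ask how much stability must be given up. For additive school preferences and rational linear proportionality constraints, we determine exactly when the loss is bounded independently of the size of the market. Call a system of constraints *flexible* if it never forces a linear equation on the numbers of students of the types that are present. If each school uses one of finitely many flexible systems, then some matching meets all constraints exactly and leaves every school within a constant number of students of its best deviation. The constant is large, but it depends only on the systems. For every system that is not flexible, there are markets with $N$ agents in which each feasible matching leaves some school able to enlarge its intake by $\Omega(\log N)$. Any system can be made flexible by an arbitrarily small tolerance.

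**Keywords:** stable matching • diversity • hard constraints • discrepancy

## 1. Introduction

Integration plans usually specify a target composition together with a tolerance. Nguyen and Vohra (2019) describe two such plans, in White Plains and Cambridge, with tolerances of 5 and 15 percentage points. These rules make students complements, because admitting a student of one group creates room for students of another. As a result, stable matchings can fail to exist.

Nguyen and Vohra restore existence by changing the rule. They find a matching that is stable after each school's proportions are moved by at most about two divided by its enrollment. The original rule may then be broken, and at a school that attracts very few students the guarantee says little. A clearinghouse that takes the rule from a court or a legislature has no authority to make this change. It needs a matching that obeys the rule and is as stable as possible.

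It may seem that one could dismiss a few students from each offending school. However, a dismissed student becomes an applicant at every school lower on her list. If a thousand schools each dismiss one student, all thousand may turn to the same school, which may then also want a thousand complementary students who are enrolled elsewhere. Small violations at each school can thus become a block whose size grows with the market.

We show that the tolerance decides whether this can be avoided. Call a matching *$c$-stable* if it satisfies every constraint exactly and no school, offered any set of students who prefer it to their assignment, would change its intake by more than $c$ students. The case $c=0$ is the coalitional stability of Nguyen and Vohra. Our main result, Theorem 1, concerns schools with additive preferences and any system of rational linear proportionality constraints. Upper bounds and overlapping categories are allowed.

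- If the system is flexible, every market has a $c$-stable matching, where $c$ depends only on the system. It does not depend on the numbers of students and schools, the capacities, or the lengths of the preference lists.
- If the system is not flexible, there is no such constant. In the worst case, $c$ must grow at least logarithmically with the size of the market.

For example, requiring each school to draw between 33% and 34% of its students from one group costs a bounded amount of stability. Requiring exactly one third does not.

For the lower bound constraints and choice rule of Nguyen and Vohra, Theorem 2 makes the dependence explicit. If there are $T$ types, the required shares sum to at most $1-\gamma$, and each nonzero share is at least $\gamma$, then $c=O((T/\gamma)^5)$.

These are existence results. The constants are far too large for schools of ordinary size, and we do not claim a polynomial-time algorithm.

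### 1.1. Related Work

Earlier work falls into four groups. We know of no result in any of them that bounds instability independently of market size under general hard proportionality constraints.

**1.1.1. Soft Constraints.** The closest paper is Nguyen and Vohra (2019), from which we take the model and the plan of rounding a fractional solution. Nguyen and Vohra (2018), Nguyen et al. (2021), and Csáji (2025) also obtain stability by perturbing constraints. A capacity that might be exceeded can be lowered in advance. That does not work for proportions, because a school that receives a single student violates any rule requiring two groups.

**1.1.2. Hard Ceilings.** Kawase and Iwasaki (2019) keep the constraints and relax stability by a multiplicative factor. Wakasugi et al. (2026) relax fairness and nonwastefulness additively. These papers study constraints under which every subset of a feasible set is feasible, which is not true of proportions. Glitzner and Manlove (2026) measure instability at the worst-affected agent, as we do, but in one-to-one markets.

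**1.1.3. Hard Floors.** Biró et al. (2010) and Ehlers et al. (2014) show that floors can destroy existence. Huang (2021) obtains exact stability under a proportional ceiling on one group when the other group always has priority. Fish et al. (2025) study goods that need a minimum number of users. Their bound on the size of a blocking group, and its improvement by Fish (2026), grow linearly with the number of goods. Their requirement is stronger than ours; see Remark 2.

**1.1.4. Large Markets.** Che et al. (2019) allow general complementarities with a fixed set of firms and a growing number of workers. Their error is a vanishing fraction of the market. Our fixed point argument adapts theirs.

Our main idea is to split each school into a main department and a few *seeds*. A seed recruits a bounded mass of students, in proportions well inside the permitted range, and spreads this mass over many individuals. A seed with very little mass cannot be rounded on its own. We close some of these seeds and enlarge others, in such a way that the total demand for each student barely changes. This step uses the recent proof of the Komlós conjecture (Guo et al. 2026, Karingula and Lovett 2026). The open seeds then absorb all rounding errors, much as absorbers do in hypergraph theory (Rödl et al. 2006). No student is ever dismissed.

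Section 2 gives the model, and Section 3 defines flexibility and states the results. Section 4 constructs a fractional matching, Section 5 rounds it, and Section 6 bounds the instability of the outcome. Section 7 proves the lower bound. Section 8 concludes.

## 2. Proportionality Constraints and Stability Concepts

We call the two sides doctors, $D$, and hospitals, $H$. Each doctor $d$ has a strict ordering $\succ_d$ of $H\cup\{\emptyset\}$, where $\emptyset$ is her outside option. Let $D^h$ be the set of doctors $d$ such that $d$ and $h$ are mutually acceptable. Hospital $h$ partitions $D^h$ into types $D^h_1,\dots,D^h_T$, some of which may be empty. The partition and the number of types may vary between hospitals.

For $x\in\mathbb R^{D^h}$, let $n(x)\in\mathbb R^T$ be the vector of type totals, so $n_t(x)=\sum_{d\in D^h_t}x_d$. We identify a set with its indicator vector, and write $|v|$ for the sum of the coordinates of a nonnegative vector $v$.

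### 2.1. Policies and Feasibility

A *policy* is a polyhedral cone
$$P=\{n\in\mathbb R^T_+ : Mn\ge 0\}.$$
It is *rational* if $M$ can be chosen to have integer entries. The basic example is the lower bound policy
$$n_t\ge \alpha_t|n| \qquad (t=1,\dots,T). \tag{1}$$
Upper bounds on proportions also have this form. So do bounds on overlapping categories, if each combination of categories is treated as a type.

Hospital $h$ has a policy $P_h$ and a capacity $k_h$. We also allow a *lower quota* $\ell_h\ge1$, as in Biró et al. (2010). The value $\ell_h=1$ means that there is no lower quota. A set $A\subseteq D^h$ is *feasible* for $h$ if it is empty or
$$n(A)\in P_h \quad\text{and}\quad \ell_h\le |A|\le k_h.$$
A matching $\mu$ is feasible if $\mu(h)$ is feasible for every $h$.

### 2.2. Near Stability

Each hospital has weights $w_h(d)>0$ on $D^h$ such that distinct sets have distinct total weights. Let $Choice_h(A)$ be the feasible subset of $A$ with the largest weight.

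Suppose $w_h(d)=1+2^{-r}$, where $r$ is the rank of $d$ in a priority order. Then $h$ chooses a largest feasible set and breaks ties lexicographically. This is the choice function of Nguyen and Vohra, and we call it the *cardinality rule*.

The *waitlist* of $h$ under $\mu$ is $W_h=\{d\in D^h: h\succ_d\mu(d)\}$.

**Definition 1** (Near Stability)**.** A matching $\mu$ is *$c$-stable* if it is feasible and, for every $h$ and every $D^*\subseteq W_h$,
$$\big|\,Choice_h(\mu(h)\cup D^*)\;\triangle\;\mu(h)\,\big|\le c.$$

Nothing is relaxed on the doctors' side. A doctor is willing to join a deviation whenever she gains from it at all.

Near stability limits waste. Suppose hospitals use the cardinality rule, $\mu$ is $c$-stable, and $\mu'$ is a feasible matching under which no doctor is worse off. Then $\mu'(h)\subseteq\mu(h)\cup W_h$, so $|\mu'(h)|\le|\mu(h)|+c$ for every $h$.

## 3. Flexible and Rigid Policies

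For $S\subseteq\{1,\dots,T\}$, let $\mathbb R^S$ be the space of vectors that vanish outside $S$.

**Definition 2** (Flexibility)**.** A *pattern* of $P$ is the support of a nonzero vector in $P$. The policy is *flexible* if $P\cap\mathbb R^S$ has nonempty interior in $\mathbb R^S$ for every pattern $S$. Otherwise it is *rigid*.

We say that $P$ has *margin* $\delta\in(0,1]$ if, for every pattern $S$, there is a probability vector $\pi^S\in\mathbb R^S$ such that
$$n\in\mathbb R^S,\quad \|n-\pi^S\|_\infty\le\delta \quad\Longrightarrow\quad n\in P. \tag{2}$$
A policy is flexible exactly when it has some margin. Because $P\subseteq\mathbb R^T_+$, condition (2) implies $\pi^S_t\ge\delta$ for $t\in S$, and hence $\delta|S|\le1$.

Policy (1) is flexible if $\sum_t\alpha_t<1$. It is rigid if $\sum_t\alpha_t=1$ and at least two of the $\alpha_t$ are positive. The bands $\alpha_t|n|\le n_t\le\beta_t|n|$ are flexible if $0<\alpha_t<\beta_t$ for all $t$ and $\sum_t\alpha_t<1<\sum_t\beta_t$. More generally, almost any tolerance removes rigidity.

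**Proposition 1.** *For any matrix $M$, the policy $P_\varepsilon=\{n\in\mathbb R^T_+:(Mn)_i\ge-\varepsilon|n|\text{ for all }i\}$ is flexible for all but at most $2^T$ values of $\varepsilon\ge0$.*

**Proof.** For nonempty $S$, let $v_S$ be the maximum of $\min_i(Mp)_i$ over probability vectors $p\in\mathbb R^S$. Suppose $\varepsilon\ne-v_S$ for all $S$. If $S$ is a pattern of $P_\varepsilon$, then $v_S\ge-\varepsilon$, and so $v_S>-\varepsilon$. A small perturbation of the maximizer is positive on $S$ and satisfies every inequality strictly. It is an interior point of $P_\varepsilon\cap\mathbb R^S$. ∎

Our main result is that flexibility is necessary and sufficient for bounded instability.

**Theorem 1.**

*(a) For every finite set $\mathcal P$ of flexible rational policies there is a constant $C$ with the following property. Every market whose policies belong to $\mathcal P$, and whose lower quotas are at most $\ell$, has a $C\ell^2$-stable matching. In particular, without lower quotas it has a $C$-stable matching.*

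*(b) For every rigid rational policy $P$ there are a constant $a>0$ and arbitrarily large markets that have no $(a\log N)$-stable matching, where $N=|D|+|H|$. In these markets every hospital uses $P$ and the cardinality rule, and has no lower quota.*

For lower bound policies, the shares can be real numbers that vary freely between hospitals, subject to a common tolerance.

**Theorem 2.** *Let $0<\gamma<1$. Suppose every hospital $h$ uses the cardinality rule, has no lower quota, and has a policy (1) with at most $T$ types. Suppose that $\sum_t\alpha^h_t\le1-\gamma$ and that each $\alpha^h_t$ is zero or at least $\gamma$. Then there is a $c$-stable matching with $c=O((T/\gamma)^5)$, where the implied constant is absolute.*

The constant must grow as the tolerance shrinks. This can be seen from a variant of the three-hospital cycle of Nguyen and Vohra.

**Example 1.** Let $g$ be a positive integer, $\gamma=1/(4g+2)$, and $(\alpha_1,\alpha_2)=(\gamma,1-2\gamma)$. There are three hospitals of capacity $2g+1$, indexed modulo 3. Each has one type 1 applicant, who applies nowhere else. For each $i$, there are $g$ doctors of type 2 whose list is $h_i\succ h_{i-1}$.

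The only nonempty feasible set of a hospital consists of all its $2g+1$ applicants, so at most one hospital is open. If $h_i$ is open, or if none is, then every applicant of $h_{i+1}$ is on its waitlist. Hence no matching is $c$-stable for $c<2g+1=1/(2\gamma)$.

## 4. Fractional Stable Matching

Throughout Sections 4–6, every policy has margin $\delta$ and at most $s\ge1$ patterns, and every lower quota is at most $\ell$. Put $\kappa=36$ and
$$R=\big\lceil\max\{4/\delta,\,2\ell\}\big\rceil,\qquad L=\big\lceil 512\kappa^2R/\delta^2\big\rceil,\qquad K=LR,\qquad B=(2s+1)K. \tag{3}$$
Thus $K=O(\delta^{-4}+\ell^2\delta^{-2})$.

Call $h$ *active* if $k_h\ge B$. Inactive hospitals will receive no doctors. They satisfy the inequality in Definition 1 for every $c\ge B$.

### 4.1. Departments

We replace each active hospital $h$ by several *departments*. Each department $j$ has a polytope $X_j\subseteq[0,1]^{D^h}$ that contains $0$, and a linear objective.

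For each pattern $S$ of $P_h$ there is a *seed* $e=(h,S)$. It maximizes $|x|$ over
$$X_e=\big\{x\ge0:\ \text{for some }\lambda\in[0,1],\ \ n(x)=\lambda K\pi^S\ \text{ and }\ x_d\le\lambda\text{ for all }d\big\}.$$
We call $\lambda=|x|/K$ the *scale* of the seed.

There is also a *main department*, denoted simply by $h$. It maximizes $w_h\cdot x$ over
$$X_h=\big\{x\in[0,1]^{D^h}:\ n(x)\in P_h,\ \ |x|\le k_h-B,\ \ Kx_d\le n_t(x)\text{ for all }t\text{ and }d\in D^h_t\big\}.$$
We call the last inequalities the *spread constraints*. They force a department that uses a type to use at least $K$ different doctors of that type.

The *options* of doctor $d$ are $\emptyset$ and the departments of the active hospitals $h$ with $d\in D^h$. She ranks them according to $\succ_d$. Within a hospital, she ranks the seeds in a fixed order and the main department last.

A *fractional assignment* gives each doctor $d$ a probability distribution $(x^j_d)_j$ over her options. Her *availability* to department $j$ is
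$$a^j_d=1-\sum_{i\succ_d j}x^i_d .$$
We will use the following fact twice:
$$\text{if } x^i_d>0 \text{ for an option } i \text{ that } d \text{ ranks below } j,\text{ then } x^j_d<a^j_d. \tag{4}$$

### 4.2. Existence

**Lemma 1.** *There is a fractional assignment in which every department's vector $x^j$ maximizes its objective over $\{z\in X_j: z\le a^j\}$.*

**Proof.** For $x\in\prod_jX_j$, put $a^j_d(x)=\max\{0,1-\sum_{i\succ_dj}x^i_d\}$. For each $a\ge0$, the polytope $\{z\in X_j:z\le a\}$ contains $0$. A nonempty polytope with a fixed constraint matrix varies continuously, in the Hausdorff metric, with its right-hand side (Hoffman 1952).

By the maximum theorem, the set of optimal solutions of department $j$ at availability $a^j(x)$ is therefore upper hemicontinuous in $x$. It is also nonempty, compact, and convex. Kakutani's theorem gives an $x$ at which all departments optimize. Induction down the list of doctor $d$ shows that the partial sums of the $x^j_d$ never exceed one. Assign the remainder to $\emptyset$. ∎

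Fix such an $x$, and let $\lambda_e$ be the scale of seed $e$. A main department operates only when the corresponding seed is full.

**Lemma 2.** *If $x^h\neq0$ and $S$ is the support of $n(x^h)$, then $\lambda_{(h,S)}=1$.*

**Proof.** The set $S$ is a pattern, so $e=(h,S)$ is a seed. By the spread constraints, for each $t\in S$ we can choose $K$ doctors of type $t$ with $x^h_d>0$. By (4), they have $x^e_d<a^e_d$.

Suppose $\lambda_e<1$. Add $\varepsilon\pi^S_t$ to $x^e_d$ for each chosen doctor $d$ of each type $t$. For small $\varepsilon>0$, the result is a point of $X_e$ with scale $\lambda_e+\varepsilon$ that respects the availabilities. This contradicts the optimality of $x^e$. ∎

## 5. Rounding

### 5.1. Vector Balancing

We use the following theorem, formerly the Komlós conjecture. It was proved by Guo et al. (2026). We quote the constant from Karingula and Lovett (2026, Theorem 1.2).

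**Theorem 3.** *If $u_1,\dots,u_m$ are vectors with $\|u_i\|_2\le1$, then there are signs $\epsilon_i\in\{-1,1\}$ such that $\|\sum_i\epsilon_iu_i\|_\infty\le\kappa=36$.*

The standard argument of Lovász et al. (1986) turns this into a rounding statement.

**Lemma 3.** *If $\|u_i\|_2\le\rho$ and $\theta_i\in\mathbb R$ for $i=1,\dots,m$, then there are integers $z_i\in\{\lfloor\theta_i\rfloor,\lceil\theta_i\rceil\}$ such that $\|\sum_i(z_i-\theta_i)u_i\|_\infty\le\kappa\rho$.*

**Proof.** Suppose all $\theta_i$ are multiples of $2^{-j}$, where $j\ge1$. Add $\pm2^{-j}$ to those that are odd multiples, with signs given by Theorem 3. All become multiples of $2^{-(j-1)}$, none crosses an integer, and the error is at most $\kappa\rho2^{-j}$. Repeat, and sum the errors. General $\theta$ follows by dyadic approximation, because there are only finitely many candidates for $z$. ∎

### 5.2. An Exactly Feasible Matching

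**Lemma 4.** *Each doctor $d$ can be assigned to one option $j$ with $x^j_d>0$ so that the resulting matching $\mu$ is feasible and, for every active $h$:*

1. *at most $B$ doctors in $\mu(h)$ have $x^h_d=0$;*
2. *$\|n(\mu(h))-n(x^h)\|_1\le B$.*

**Proof.** We round the scales of the seeds, repair each doctor's distribution, and then round by a network flow.

*Step 1: Rounding the scales.* Discard the seeds with $\lambda_e=0$. For each other seed put $v^e=x^e/\lambda_e$, extended by zeros to all of $D$. Its entries lie in $[0,1]$ and sum to $K$, so $\|v^e\|_2^2\le K$.

Let $y_d=\sum_e\lambda_ev^e_d$ be the probability that $d$ goes to a seed. Call $d$ *light* if $y_d<1/2$, and *heavy* otherwise. For each active $h$ and type $t$, define
$$f^e(h,t)=\sum_{\text{light } d\in D^h_t} v^e_d\,\frac{x^h_d}{1-y_d}.$$
Because $\sum_hx^h_d\le1-y_d$, the entries of the nonnegative vector $f^e$ sum to at most $K$. Hence the concatenated vector $u^e=(v^e,f^e/\sqrt K)$ satisfies $\|u^e\|_2\le\sqrt{2K}$.

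Apply Lemma 3 to the vectors $u^e$ with $\theta_e=L\lambda_e$. Put $\bar\lambda_e=z_e/L$ and $\bar y_d=\sum_e\bar\lambda_ev^e_d$. Each $\bar\lambda_e$ is a multiple of $1/L$ in $[0,1]$, and $\bar\lambda_e=1$ whenever $\lambda_e=1$. By (3),
$$\eta:=\kappa\sqrt{2K}/L=\kappa\sqrt{2R/L}\le\delta/16.$$
The two blocks of coordinates of the $u^e$ give, for all $d$, $h$, and $t$,
$$|\bar y_d-y_d|\le\eta,\qquad \bigg|\sum_{\text{light } d\in D^h_t}(\bar y_d-y_d)\frac{x^h_d}{1-y_d}\bigg|\le\eta\sqrt K. \tag{5}$$

*Step 2: Repairing the distributions.* Define a new fractional assignment $\bar x$ as follows.

- If $d$ is light, put $\bar x^e_d=\bar\lambda_ev^e_d$ for each seed $e$. Multiply her probabilities for the main departments and for $\emptyset$ by $(1-\bar y_d)/(1-y_d)$.
- If $d$ is heavy, put $\bar x^e_d=(y_d/\bar y_d)\,\bar\lambda_ev^e_d$ for each seed $e$. Leave her other probabilities unchanged.

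By (5), $\bar y_d<1$ in the first case and $\bar y_d>1/4$ in the second. So each doctor receives a probability distribution, and its support is contained in that of her original one.

For heavy $d$ we have $|y_d/\bar y_d-1|\le4\eta\le\delta/4$. For a seed $e=(h,S)$ we have $n(v^e)=K\pi^S$, and therefore
$$\|n(\bar x^e)-\bar\lambda_eK\pi^S\|_\infty\le\delta\bar\lambda_eK/4. \tag{6}$$
At a main department, $n_t(x^h)-n_t(\bar x^h)$ is exactly the sum in (5). Therefore
$$\|n(\bar x^h)-n(x^h)\|_\infty\le\eta\sqrt K\le\delta K/4. \tag{7}$$

*Step 3: Rounding the doctors.* We now use a flow argument, as in Lemma 2 of Nguyen and Vohra (2019). Regard $\bar x$ as a flow in which each doctor sends one unit to $\emptyset$ and to nodes $(j,t)$, one for each department and type. Keep only the arcs with positive flow. Bound the inflow of each node by the floor and the ceiling of its current value.

This network has a feasible integral flow. Let $A^j$ be the set of doctors that it sends to department $j$. Then $\|n(A^j)-n(\bar x^j)\|_\infty<1$. Let $\mu(h)$ be the union of the sets $A^j$ over the departments of $h$.

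*Step 4: Feasibility.* Consider a seed $e=(h,S)$. If $\bar\lambda_e=0$, then $A^e$ is empty. Otherwise $\bar\lambda_eK\ge R\ge4/\delta$, and (6) gives
$$n(A^e)\in\mathbb R^S,\qquad \|n(A^e)-\bar\lambda_eK\pi^S\|_\infty\le\delta\bar\lambda_eK/2. \tag{8}$$
By (2), $n(A^e)\in P_h$. Because $\delta|S|\le1$, the size of $A^e$ is within $\bar\lambda_eK/2$ of $\bar\lambda_eK$. Hence $\ell\le|A^e|\le2K$.

Next consider the main department. If $x^h=0$, then $A^h$ is empty. Otherwise let $S$ be the support of $n(x^h)$, let $e=(h,S)$, and put $\phi=n(A^h)-n(x^h)$. Then $\phi\in\mathbb R^S$, and (7) gives $\|\phi\|_\infty\le\delta K/2$. Lemma 2 gives $\bar\lambda_e=1$. By (8), the vector $n(A^e)+\phi$ is within $\delta K$ of $K\pi^S$, so it lies in $P_h$. It follows that
$$n(A^h)+n(A^e)=n(x^h)+\big(n(A^e)+\phi\big)\in P_h.$$

Since $P_h$ is closed under addition, $n(\mu(h))\in P_h$ in both cases. A nonempty $\mu(h)$ includes a nonempty seed, so it meets the lower quota.

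The seeds of $h$ hold at most $2sK\le B$ doctors, which proves part 1. Also $\|n(A^h)-n(x^h)\|_1\le K/2$, so $\|n(\mu(h))-n(x^h)\|_1\le2sK+K/2\le B$, which proves part 2. Finally, $|\mu(h)|\le|x^h|+B\le k_h$. ∎

**Remark 1.** The proof needs $K/L$ to be large, so that every open seed can be rounded. It also needs $\eta$ to be small. These demands are compatible because Theorem 3 makes $\eta$ of order $\sqrt K/L$. The bound of Beck and Fiala (1981) gives only order $K/L$, and that of Banaszczyk (1998) introduces a factor that grows with the market.

## 6. Stability of $\mu$

Fix an active hospital $h$ and a set $D^*\subseteq W_h$. Write
$$Y=Choice_h(\mu(h)\cup D^*),\qquad I=Y\setminus\mu(h),\qquad O=\mu(h)\setminus Y,$$
and put $n^*=n(x^h)$ and $m=n(\mu(h))$. By Lemma 4, $\|m-n^*\|_1\le B$. We must bound $|I|+|O|$. We show that a large deviation would yield a direction in which the main department could improve on $x^h$.

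**Lemma 5.** *Let $\Delta=\Delta^+-\Delta^-$, where $\Delta^+\ge0$ is supported on $W_h$ and $\Delta^-\ge0$ is supported on $\{d\in\mu(h):x^h_d>0\}$. Suppose that:*

*(i) $K\Delta^+_d\le n_t(\Delta^+)$ for all $t$ and all $d\in D^h_t$;*

*(ii) $n^*_t>K$ whenever $n_t(\Delta^-)>0$;*

*(iii) for all small $\varepsilon>0$, the vector $n^*+\varepsilon n(\Delta)$ lies in $P_h$ and has sum at most $k_h-B$.*

*Then $w_h\cdot\Delta\le0$.*

**Proof.** A waitlisted doctor is assigned to an option that she ranks below the main department of $h$, and this option has positive probability under $x$. By (4), $x^h_d<a^h_d$. Hence $0\le x^h+\varepsilon\Delta\le a^h$ for small $\varepsilon>0$.

If $n_t(\Delta^-)>0$, the spread constraints of type $t$ are slack at $x^h$, by (ii). For the other types they are preserved, by (i). Together with (iii), this shows that $x^h+\varepsilon\Delta\in X_h$ for small $\varepsilon$. The claim follows from the optimality of $x^h$. ∎

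### 6.1. General Policies

We decompose the deviation into small exchanges whose effects on each constraint have the same sign. This technique comes from proximity arguments in integer programming (Graver 1975, Cook et al. 1986).

**Proof of Theorem 1(a).** Choose $\delta$ and $s$ that work for every policy in $\mathcal P$, and fix an integer matrix for each policy. Let $M$ be the matrix of $P_h$, and let $\Lambda\ge1$ be an integer bounding the absolute values of its entries. Let $\widehat M$ be $M$ with the additional row $(-1,\dots,-1)$.

Consider the nonnegative integer solutions $(p,q,\sigma,\sigma')$ of
$$\widehat M(p-q)=\sigma-\sigma'.$$
By Gordan's lemma (Schrijver 1986, Theorem 16.4), they are the nonnegative integer combinations of finitely many solutions, which we call generators. Let $G\ge1$ be the sum of $|p|+|q|$ over the generators. Put $Q=(\Lambda+2)B$.

We claim that $|I|+|O|\le GQ$. This proves the theorem, because $G$ and $\Lambda$ depend only on the policy, and $B=O(\ell^2)$ for fixed $\mathcal P$.

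Suppose the claim is false. Let $\zeta=\widehat M(n(Y)-m)$, with positive and negative parts $\zeta^+$ and $\zeta^-$. Then $(n(I),n(O),\zeta^+,\zeta^-)$ is a solution. When it is written in terms of generators, some generator $(p,q,\sigma,\sigma')$ with $(p,q)\ne0$ has coefficient at least $Q$.

It follows that there are pairwise disjoint sets $I_1,\dots,I_Q\subseteq I$ and $O_1,\dots,O_Q\subseteq O$ with $n(I_j)=p$ and $n(O_j)=q$. Moreover, $Q\sigma\le\zeta^+$ and $Q\sigma'\le\zeta^-$. So the integer vector $\omega=\widehat M(p-q)$ has the property that
$$Q\omega_i\ \text{ lies between }0\text{ and }\zeta_i\ \text{ for every row }i. \tag{9}$$

*Each exchange is profitable.* Let $Y_j=(Y\setminus I_j)\cup O_j$. By (9), each coordinate of $\widehat Mn(Y_j)=\widehat Mn(Y)-\omega$ lies between the corresponding coordinates of $\widehat Mn(Y)$ and $\widehat Mm$. Thus $Y_j$ satisfies the policy and the capacity.

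It also meets the lower quota. If $p\ne0$, then $|Y_j|\ge Q-1\ge\ell$. If $p=0$, then $Y_j\supseteq Y$, and $Y$ is nonempty because $\mu(h)$ is. Hence $Y_j$ is a feasible subset of $\mu(h)\cup D^*$ different from $Y$. Therefore $w_h(I_j)>w_h(O_j)$.

*The main department can make $K$ of these exchanges.* By Lemma 4, at most $B$ of the sets $O_j$ contain a doctor with $x^h_d=0$. Choose $K$ of the other indices $j$. Let $\Delta^+$ and $\Delta^-$ be the indicator vectors of the unions of the chosen $I_j$ and $O_j$, respectively. Then $w_h\cdot\Delta>0$ and $n(\Delta)=K(p-q)$.

Condition (i) of Lemma 5 holds because $n_t(\Delta^+)=Kp_t$ is zero or at least $K$. If $q_t>0$, then $n^*_t\ge m_t-B\ge Q-B>K$. This gives (ii), and it also keeps $n^*+\varepsilon n(\Delta)$ nonnegative.

For (iii), only the rows with $\omega_i<0$ matter. For these rows, (9) gives $\zeta_i\le-Q$.

- If $i$ is a row of $M$, then $(Mm)_i\ge(Mn(Y))_i+Q\ge Q$. Hence $(Mn^*)_i\ge Q-\Lambda B>0$.
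- If $i$ is the additional row, then $|m|\le|Y|-Q$. Hence $|n^*|\le k_h-Q+B<k_h-B$.

All these constraints are slack at $n^*$, so (iii) holds. This contradicts Lemma 5. ∎

**Remark 2.** Take a single type and unlimited capacities. Theorem 1(a) then says that doctors can always be assigned so that every hospital has either none or at least $\ell$ of them, and every waitlist has length $O(\ell^2)$. The bound does not depend on the number of hospitals. Fish et al. (2025) require in addition that open hospitals have empty waitlists, and we do not settle their problem.

### 6.2. Lower Bound Policies

For policy (1), two kinds of move suffice: an expansion and a swap of one doctor for another.

**Proof of Theorem 2.** At each hospital, merge the types with $\alpha_t=0$ into one. This does not change the feasible sets. There are now at most $\min\{T,1/\gamma\}$ types. There are at most two patterns, because each pattern contains every type with $\alpha_t>0$.

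For a pattern $S$, choose a probability vector $\pi^S\in\mathbb R^S$ with
$$\pi^S_t\ge(1+\gamma/2)\alpha_t+\gamma/(2T)\qquad(t\in S).$$
This is possible because $(1+\gamma/2)(1-\gamma)+\gamma/2\le1$. If $n\in\mathbb R^S$ and $\|n-\pi^S\|_\infty\le\gamma/(2T)$, then $n_t\ge(1+\gamma/2)\alpha_t$ for all $t$, and $|n|\le1+\gamma/2$. So the policy has margin $\delta=\gamma/(2T)$. We take $s=2$ and $\ell=1$, which gives $B=5K=O((T/\gamma)^4)$.

*Step 1: $|Y|<|n^*|+2B/\gamma$.* Suppose not. Then $|I|\ge|Y|-|m|\ge B/\gamma$, so $I$ contains $K$ doctors of some type $t_0$.

Call $t$ *tight* if $\alpha_t>0$ and $n^*_t=\alpha_t|n^*|$. For a tight type,
$$n_t(Y)\ge\alpha_t|Y|\ge n^*_t+2B\ge m_t+B,$$
so $I$ also contains $K$ doctors of type $t$.

Form a probability vector $p$ by placing $\alpha_t$ on each tight type and adding the remaining mass to $t_0$. Let $\Delta^+$ divide each positive $p_t$ equally among $K$ doctors of type $t$ in $I$, and let $\Delta^-=0$. This direction preserves the tight constraints. The other constraints with $\alpha_t>0$ are slack, and $|n^*|\le k_h-2B/\gamma<k_h-B$. Thus Lemma 5 applies, although $w_h\cdot\Delta>0$. This is a contradiction.

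Under the cardinality rule $|Y|\ge|m|$. Step 1 therefore gives
$$0\le|I|-|O|=|Y|-|m|\le3B/\gamma. \tag{10}$$

*Step 2: $|O|<10TB/\gamma$.* Suppose not. We select two types $t$ and $t'$. If some type has at least $2B$ doctors in each of $I$ and $O$, let both $t$ and $t'$ be this type.

Otherwise, choose $t$ and $t'$ with $n_t(I)\ge10B/\gamma$ and $n_{t'}(O)\ge10B/\gamma$. Then $n_t(O)<2B$ and $n_{t'}(I)<2B$. Using (10) and the feasibility of $\mu(h)$ and $Y$, we obtain
$$n_t(Y)\ge m_t+8B/\gamma\ge\alpha_t|Y|+1,$$
$$n^*_{t'}\ge m_{t'}-B\ge n_{t'}(Y)+7B\ge\alpha_{t'}|m|+7B>\alpha_{t'}|n^*|.$$

In either case, $Y$ stays feasible when a type $t$ doctor of $I$ is replaced by a type $t'$ doctor of $O$. So every doctor of the first kind has greater weight than every doctor of the second. Also, in either case, a small mass can be moved from type $t'$ to type $t$ at $n^*$ without leaving $P_h$.

Let $\Delta^+$ be the indicator vector of $K$ doctors of type $t$ in $I$. Let $\Delta^-$ be that of $K$ doctors of type $t'$ in $O$ with $x^h_d>0$. The latter exist by Lemma 4, because $n_{t'}(O)\ge2B$. We have $n^*_{t'}\ge B>K$, so Lemma 5 applies. Again $w_h\cdot\Delta>0$, a contradiction.

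By Step 2 and (10), $|I|+|O|\le23TB/\gamma=O((T/\gamma)^5)$. ∎

## 7. Unbounded Instability Under Rigid Policies

A rigid policy conceals a parity constraint, similar to the divisibility barriers of hypergraph matching (Keevash and Mycroft 2015). We arrange doctors in nested districts of odd size. Parity forces someone to cross the boundary of every district, and each level of nesting lengthens the waitlists.

**Proof of Theorem 1(b).** Let $S$ be a pattern such that $P\cap\mathbb R^S$ has empty interior in $\mathbb R^S$. This cone is generated by finitely many nonnegative integer vectors $g_1,\dots,g_r$, which span a proper subspace of $\mathbb R^S$. So there is an integer vector $b\in\mathbb R^S$, whose entries have greatest common divisor one, such that
$$b\cdot n=0\qquad\text{for all }n\in P\cap\mathbb R^S. \tag{11}$$
Let $S_1=\{t\in S:b_t\text{ is odd}\}$, which is nonempty, and let $S_0=S\setminus S_1$. Put $u=g_1+\dots+g_r$. Because $S$ is a pattern, $u_t\ge1$ for every $t\in S$.

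*The market.* Let $J$ be a large integer and $Z=3^J$. There are locations $1,\dots,Z$. For $j=0,\dots,J$, partition them into consecutive intervals of length $3^j$, called *districts of level $j$*.

One *regular* doctor lives at each location, and we name her by that location. For each location $i$ and each nondecreasing map $\varphi:\{1,\dots,Z\}\to S_1$, there is a hospital $(i,\varphi)$ located at $i$. It treats regular doctor $d$ as having type $\varphi(d)$. For each $t\in S_0$ it also has $2Zu_t$ *private* doctors of type $t$, who apply nowhere else.

Every regular doctor and every hospital are mutually acceptable. At every level, a regular doctor prefers the hospitals in her own district to those outside it. All other comparisons, and all priorities, are arbitrary. Every capacity equals $|D|$.

There are at most $(Z+1)^T$ maps $\varphi$. Hence $\log N=O(J)$, with a constant that depends only on $P$.

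*Some location has a long waitlist.* Let $\mu$ be any feasible matching. Reducing (11) modulo two shows that every hospital employs an even number of regular doctors.

Say that a regular doctor *leaves level $j$* if she is not matched to a hospital in her own district of level $j$. This includes being unmatched. A district of level $j$ has an odd number of residents, but its hospitals employ an even number of regular doctors. So some doctor who leaves level $j$ either lives or works there. One doctor accounts for at most two districts in this way. Hence at least $Z/(2\cdot3^j)$ doctors leave level $j$.

Suppose $j^*$ is the highest level that doctor $d$ leaves. She is waitlisted at every hospital in her district of level $j^*$. The number of locations in that district is
$$3^{j^*}\ge\frac23\sum_{j=0}^{j^*}3^j .$$
Count the pairs $(d,i)$ such that regular doctor $d$ is waitlisted at all hospitals located at $i$. Summing over doctors, there are at least
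$$\sum_{j=0}^J\frac23\cdot3^j\cdot\frac{Z}{2\cdot3^j}=\frac{Z(J+1)}3$$
such pairs. So for some location $i$, there is a set $W$ of at least $(J+1)/3$ regular doctors who are waitlisted at all hospitals located at $i$.

*One of these hospitals can expand.* Put $\nu=\lfloor(J+1)/(3|u|)\rfloor\le Z$. By cutting $W$ into consecutive groups, we find a nondecreasing $\varphi$ that gives type $t$ to at least $\nu u_t$ members of $W$, for each $t\in S_1$. Let $h=(i,\varphi)$ and $m=n(\mu(h))$. Define
$$m'=\Big(1-\frac{\nu}{2Z}\Big)m+\nu u\ \in\ P\cap\mathbb R^S.$$

For $t\in S_1$ we have $m'_t\le m_t+\nu u_t$. For $t\in S_0$ we have $m'_t\le2Zu_t$, and every private doctor of $h$ belongs to $\mu(h)\cup W_h$. Thus $m'\le n(\mu(h)\cup W_h)$.

Because $S_1$ is nonempty, $|m|\le Z+2Z(|u|-1)$. Therefore
$$|m'|-|m|=\nu|u|-\frac{\nu}{2Z}|m|\ge\frac\nu2 .$$

Write $m'$ as a nonnegative combination of $g_1,\dots,g_r$ and round the coefficients down. This gives an integer vector $m''\in P$ with $m''\le m'$ and $|m''|\ge|m'|-|u|$. Hence $\mu(h)\cup W_h$ contains a feasible set of size $|m''|$. Under the cardinality rule,
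$$|Choice_h(\mu(h)\cup W_h)|-|\mu(h)|\ \ge\ \frac\nu2-|u|\ =\ \Omega(\log N).\qquad ∎$$

**Remark 3.** Suppose exactly one third of each hospital's doctors must be of type 1 and the rest of type 2. Then $b=(2,-1)$ and $S_1=\{2\}$, so there is only one map $\varphi$. The lower bound therefore holds with two types on which all hospitals agree, one common ratio, and one common priority order. If the ratio is replaced by a band of positive width around one third, Theorem 2 gives a bound independent of $N$.

## 8. Conclusion

For additive hospital preferences and a rational policy, proportionality constraints can be enforced exactly, at a cost in stability that is bounded independently of the market, if and only if the policy is flexible. A tolerance band thus has an effect on the market as a whole. It allows each school to absorb its own rounding errors, which under an exact ratio can accumulate at other schools.

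Three questions remain open. For a fixed number of types, the best constant in Theorem 2 lies between the orders $1/\gamma$ and $1/\gamma^5$, and a bound near the lower end would be of practical interest. For rigid policies, we have proved a logarithmic lower bound but no matching upper bound. Finally, our construction starts from a fixed point, and we have not determined the complexity of finding a $c$-stable matching.
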